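\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Sbb}{\mathbf{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bv}{\bar{\mathbf{v}}}
\newcommand{\bp}{\bar{\mathbf{p}}}
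\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof that Transformers Learn Variable Selection\\ in Group-Sparse Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention lets a transformer pick out the part of its input that determines the label. Zhang, Meng and Cao (2025) showed that gradient descent finds this behavior when a one-layer transformer is trained on a group-sparse classification problem. We give a short, self-contained proof of their main theorem. One reflection shows that the value vector is exactly parallel to the ground truth, and one estimate on the softmax then reduces training to a scalar recursion. The proof removes their restriction $\sigma\le 1/3$ on the feature scale and determines the loss up to a factor $1+o(1)$. The resulting formula also corrects their statement: the upper bound on the loss can fail at the printed iteration count, and it holds at a count larger by a factor of order $D$, the number of groups. All other conclusions are proved at both counts.
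\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} combine their input tokens with weights that are learned from data. A basic theoretical question is whether training puts these weights on the tokens that matter. Even for one layer the question is delicate, since the objective is nonconvex and the attention and value parameters move together.

\citet{zmc} answered it for group-sparse classification. There the input consists of $D$ groups of Gaussian variables, and the label is the sign of a linear function of one group. Their main theorem says that gradient descent from zero concentrates the attention on that group, aligns the value vector with the true classifier, and reaches a small loss, with matching upper and lower bounds. Their proof is the only one we know. It splits the attention matrix into four blocks, evaluates a gradient entry by entry, and carries three error terms through a joint induction, supported by eleven lemmas on Gaussian integrals.

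We keep the picture of training that they discovered, in which attention is learned in two steps and then hardly moves, and show that little computation is needed to establish it. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item We derive variable selection, alignment and the convergence rate from three short lemmas (Theorem~\ref{thm:main}). The value vector has no error term, and the attention matrix is controlled as a whole by its spectral norm. No lemma of \citet{zmc} is used.
\item The conclusions are stronger. Alignment is exact, any constant feature scale is allowed, and the loss is found with its leading constant at every iteration from $3$ to $e^{c\sqrt D}$.
\item We correct the iteration count (Corollary~\ref{cor:eps}). The loss $\epsilon\wedge D^{-2}$ is reached after $\Theta(D^4\vee D^{-2}\epsilon^{-3})$ steps. We prove that the printed count $\Theta(D^3\vee D^{-3}\epsilon^{-3})$ is in general too small for this one inequality, and that every other assertion of the original theorem holds as printed.
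\end{enumerate}

\noindent\textbf{Notation.} We write $[D]=\{1,\dots,D\}$, and $\vee,\wedge$ for maximum and minimum. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Asymptotic notation refers to $D\to\infty$, and $D$ is always taken sufficiently large. The learning rate $\eta$ and feature scale $\sigma$ lie between fixed positive bounds, and constants depend only on these bounds. The threshold for $D$ and the $o(1)$ terms may also depend on the growth conditions in the statements, but never on the iteration $t$.

\section{Additional related works}

\textbf{Token selection by trained attention.} \citet{wang} analyze sparse token selection under the squared loss, and \citet{marion} analyze single-location regression on an invariant manifold. \citet{teacher} treat a class of teacher models that includes group-sparse regression. They use the squared loss and position-only attention, so their result does not cover the present model. \citet{han} learn a formal language with a prescribed schedule: one output step, one attention step, and then output training. In our setting the same order arises under joint training.

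\noindent\textbf{Symmetry in training dynamics.} The gradient of a function invariant under a linear isometry preserves the fixed subspace of that isometry. This is classical; see \citet{palais}. It has been applied to attention models by \citet{chen}, \citet{musat} and \citet{han}, among others. Lemma~\ref{lem:sym} applies it to a reflection that also reverses the label.

\section{Transformers select the relevant group}\label{sec:main}

We first recall the setting of \citet{zmc}, without changes, and then state the result.

\begin{definition}[Group-sparse Gaussian data]
Fix a unit vector $\vb^*\in\RR^d$ and an index $j^*\in[D]$. A sample consists of independent groups $\xb_1,\dots,\xb_D\sim N(\mathbf 0,\sigma^2\Ib_d)$ and the label $y=\sign\la\vb^*,\xb_{j^*}\ra$.
\end{definition}

\noindent\textbf{The one-layer model.} Group $j$ has the positional encoding $\pb_j=\big(\sin\frac{kj\pi}{D+1}\big)_{k\in[D]}$. The tokens are $\zb_j=[\xb_j^\top,\pb_j^\top]^\top$, and $\Zb=[\zb_1,\dots,\zb_D]$. For $\vb\in\RR^{d+D}$ and $\Wb\in\RR^{(d+D)\times(d+D)}$, the output and the attention scores are
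\[
f(\Zb,\Wb,\vb)=\sum_{i,j=1}^D\Sbb_{i,j}\la\vb,\zb_i\ra,
\qquad
\Sbb_{i,j}=\frac{\exp(\zb_i^\top\Wb\zb_j)}{\sum_{k=1}^D\exp(\zb_k^\top\Wb\zb_j)}.
\]

\noindent\textbf{Loss and training.} Let $\ell(s)=\log(1+e^{-s})$ and $\cL(\vb,\Wb)=\EE\,\ell(yf(\Zb,\Wb,\vb))$. Starting from $\vb^{(0)}=\mathbf 0$ and $\Wb^{(0)}=\mathbf 0$, gradient descent sets
\[
(\vb^{(t+1)},\Wb^{(t+1)})=(\vb^{(t)},\Wb^{(t)})-\eta\nabla\cL(\vb^{(t)},\Wb^{(t)}).
\]
We may differentiate under the expectation, because the gradient of the integrand is bounded by a polynomial in $\|\Zb\|$, locally uniformly in the parameters. We write $\cL_t$ and $\Sbb^{(t)}$ for the loss and the scores at iteration $t$.

\medskip
\noindent\textbf{Sharp convergence rate.} The following theorem describes the trajectory over a whole range of iterations.

\begin{theorem}\label{thm:main}
Let $d\le\poly(D)$ and $\sigma,\eta=\Theta(1)$, and put $\gamma=\eta\sigma^2D^2$. There is a constant $c>0$ such that the following hold for all sufficiently large $D$ and all $3\le t\le e^{c\sqrt D}$.
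\begin{enumerate}[leftmargin=*]
\item Attention selects group $j^*$: with probability at least $1-e^{-c\sqrt D}$ over a fresh sample,
\[
\Sbb^{(t)}_{j^*,j}\ge 1-e^{-cD}\qquad\text{for all }j\in[D].
\]
\item The value vector is exactly aligned: $\vb^{(t)}=\alpha_t[\vb^{*\top},\mathbf 0_D^\top]^\top$ with $\alpha_t>0$.
\item Uniformly in $t$, the loss satisfies
\[
\cL_t=\Big(\frac{\pi}{6}+o(1)\Big)\Big((2\gamma/\pi)^3+\gamma t\Big)^{-1/3}.
\]
\end{enumerate}
\end{theorem}

The main theorem of \citet[Section~3]{zmc} is phrased through a tolerance $\epsilon>0$ with $D=\omega(\log^2(1/\epsilon))$, and it also assumes $\sigma\le1/3$. Put $\beps=\epsilon\wedge D^{-2}$. At an iteration $T_0=\Theta(D^3\vee D^{-3}\epsilon^{-3})$, that theorem asserts conclusion~1, conclusion~2 with an error $\epsilon De^{-\Theta(\sqrt D)}$ allowed in the direction of the first block, and $C_1\beps\le\cL_{T_0}\le\beps$. In this form our result reads as follows.

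\begin{corollary}\label{cor:eps}
In the setting of Theorem~\ref{thm:main}, let $D=\omega(\log^2(1/\epsilon))$ and
\[
T^*=\Big\lceil\frac1{\gamma\beps^{\,3}}\Big\rceil=\Theta\Big(D^4\vee\frac1{D^2\epsilon^3}\Big),
\qquad C_1=\tfrac12(2+\eta^3\sigma^6)^{-1/3}.
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $3\le t\le T^*$, and in particular for $t=T_0$ and $t=T^*$, conclusions~1 and~2 of Theorem~\ref{thm:main} hold and $\cL_t\ge C_1\beps$.
\item $\cL_{T^*}\le\beps$.
\item Let $3\le t=o(T^*)$, for example $t=T_0$. If $\epsilon=\Omega(D^{-2})$, then $\cL_t=(1+o(1))\pi^2/(12\gamma)$. If $\epsilon=o(D^{-2})$, then $\cL_t/\beps\to\infty$.
\end{enumerate}
\end{corollary}

Parts (a) and (b) give the whole original theorem with $T^*$ in place of $T_0$. Part (c) shows that this change is necessary. The printed bound $\cL_{T_0}\le\beps$ is true when $\beps\ge(1+\Omega(1))\pi^2/(12\gamma)$. However, for $\epsilon=D^{-3}$ we have $\cL_{T_0}=\Theta(D^{-8/3})$, so the bound is false whatever constant is chosen in $T_0$. It can also fail for fixed $\epsilon$: with $\eta=1/2$ and $\sigma=1/4$ we get $D^2\cL_{T_0}\to8\pi^2/3>1$. Appendix~\ref{app:compare} locates the missing factor of $D$ in the original argument.

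\section{Proof outline}\label{sec:proof}

We state three lemmas, whose proofs are in Appendix~\ref{app:proofs}, and then deduce the theorem and the corollary in full. Put
\[
\bv=[\vb^{*\top},\mathbf 0_D^\top]^\top,\qquad u_i=y\la\bv,\zb_i\ra,\qquad u_*=u_{j^*},\qquad h(s)=-\ell'(s)=\frac1{1+e^s}.
\]
The function $h$ is decreasing, with values in $(0,1)$. With $g\sim N(0,1)$, the variable $u_*$ has the law of $\sigma|g|$.

\medskip
\noindent\textbf{A reflection fixes the direction of the value vector.} Reflecting every group along $\vb^*$ and reversing the label leaves the data distribution unchanged. This has the following consequence.

\begin{lemma}\label{lem:sym}
For every $t\ge0$ there is $\alpha_t\in\RR$ with $\vb^{(t)}=\alpha_t\bv$.
\end{lemma}

For such a value vector the margin is $yf(\Zb,\Wb,\alpha\bv)=\alpha\,m(\Wb)$, where
\begin{equation}\label{eq:m}
m(\Wb)=\sum_j\mu_j,\qquad \mu_j=\sum_i\Sbb_{i,j}u_i,\qquad
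\nabla m(\Wb)=\sum_{i,j}\Sbb_{i,j}(u_i-\mu_j)\zb_i\zb_j^\top.
\end{equation}
The last formula holds because the derivative of $\mu_j$ in the logit $\zb_i^\top\Wb\zb_j$ is $\Sbb_{i,j}(u_i-\mu_j)$. With $m_t=m(\Wb^{(t)})$, we have $\cL_t=\EE\,\ell(\alpha_tm_t)$, and gradient descent becomes
\begin{equation}\label{eq:gd}
\alpha_{t+1}=\alpha_t+\eta\,\EE[h(\alpha_tm_t)m_t],\qquad
\Wb^{(t+1)}=\Wb^{(t)}+\eta\alpha_t\,\EE[h(\alpha_tm_t)\nabla m(\Wb^{(t)})].
\end{equation}

\noindent\textbf{Two steps separate the relevant group.} After the second update, position $j^*$ has an advantage of order $D$ in the logits.

\begin{lemma}\label{lem:two}
We have $\alpha_2=-\Theta(\sqrt D)$. Moreover, there are constants $c_1,c_2>0$ and deterministic numbers $\beta,b_1,\dots,b_D$ such that
\[
\zb_i^\top\Wb^{(2)}\zb_j=\beta u_iu_j+b_i\quad\text{for all }i,j,\qquad
|\beta|\le c_1\sqrt D,\qquad
\min_{i\ne j^*}(b_{j^*}-b_i)\ge c_2D.
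\]
\end{lemma}

\noindent\textbf{The softmax is saturated near $\Wb^{(2)}$.} Consider the ball $\cB=\{\Wb:\|\Wb-\Wb^{(2)}\|\le1/(dD)\}$. The next lemma concerns arbitrary points of $\cB$ and involves no dynamics.

\begin{lemma}\label{lem:sat}
There is a constant $c>0$ such that, for every $\Wb\in\cB$, the attention scores satisfy conclusion~1 of Theorem~\ref{thm:main}, and
\[
\EE|m(\Wb)-Du_*|\le\delta,\qquad \EE\|\nabla m(\Wb)\|\le\delta,\qquad\text{where }\delta=e^{-3c\sqrt D}.
\]
\end{lemma}

The second bound keeps the iterates in $\cB$, and the first turns the update of $\alpha_t$ into one-dimensional logistic regression.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c$ and $\delta$ from Lemma~\ref{lem:sat}, and let $T=e^{c\sqrt D}$, so that $T^2\delta=e^{-c\sqrt D}$.

\emph{Step 1: the iterates stay in $\cB$.} Since $|m_t|\le D\sum_i|u_i|$ and $\EE|u_i|\le\sigma$, equation~\eqref{eq:gd} gives $|\alpha_t|\le\eta\sigma D^2t$ for all $t$. If $t\le T$ and $\Wb^{(2)},\dots,\Wb^{(t-1)}\in\cB$, then \eqref{eq:gd} and Lemma~\ref{lem:sat} give
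\begin{equation}\label{eq:freeze}
\|\Wb^{(t)}-\Wb^{(2)}\|\le\sum_{s=2}^{t-1}\eta|\alpha_s|\delta\le\eta^2\sigma D^2e^{-c\sqrt D}\le\frac1{dD}.
\end{equation}
By induction $\Wb^{(t)}\in\cB$ for $2\le t\le T$. This proves conclusion~1.

\emph{Step 2: a scalar recursion.} Define
\[
a_t=\sigma D\alpha_t,\qquad \varphi(a)=\EE\,\ell(a|g|),\qquad \psi(a)=\EE\big[|g|\,h(a|g|)\big].
\]
The function $\ell$ is $1$-Lipschitz. For every real $\alpha$, the function $s\mapsto s\,h(\alpha s)$ is $2$-Lipschitz, because its derivative is $h(x)+xh'(x)$ at $x=\alpha s$, and $|h'(x)|\le e^{-|x|}$. By Lemma~\ref{lem:sat}, replacing $m_t$ with $Du_*$ therefore yields, for $2\le t\le T$,
\begin{equation}\label{eq:scalar}
a_{t+1}=a_t+\gamma\psi(a_t)+O(D\delta),\qquad \cL_t=\varphi(a_t)+O(|a_t|\delta).
\end{equation}
The bound on $\alpha_t$ in Step~1 also gives
\begin{equation}\label{eq:small}
a_t^2\delta=O(D^6T^2\delta)=o(1).
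\end{equation}
For $a>0$, the substitution $s=a|g|$ shows that
\[
a\varphi(a)=\sqrt{\frac2\pi}\int_0^\infty\ell(s)e^{-s^2/(2a^2)}\,ds,\qquad
a^2\psi(a)=\sqrt{\frac2\pi}\int_0^\infty s\,h(s)e^{-s^2/(2a^2)}\,ds.
\]
Integration by parts and the series for the logarithm give $\int_0^\infty s\,h(s)\,ds=\int_0^\infty\ell(s)\,ds=\sum_{k\ge1}(-1)^{k-1}k^{-2}=\pi^2/12$. Hence, by dominated convergence,
\begin{equation}\label{eq:limits}
\lim_{a\to\infty}a\varphi(a)=\lim_{a\to\infty}a^2\psi(a)=\kappa:=\frac13\Big(\frac\pi2\Big)^{3/2},
\qquad \lim_{a\to-\infty}\psi(a)=\EE|g|=\sqrt{\frac2\pi}.
\end{equation}

\emph{Step 3: solving the recursion.} Lemma~\ref{lem:two} gives $a_2=-\Theta(D^{3/2})$, while $\gamma=\Theta(D^2)$. So \eqref{eq:scalar} and \eqref{eq:limits} give $a_3=(\sqrt{2/\pi}+o(1))\gamma$. Whenever $3\le t\le T$ and $a_t\ge a_3$, equations \eqref{eq:scalar}--\eqref{eq:limits} give
\[
a_{t+1}-a_t=(\kappa+o(1))\frac{\gamma}{a_t^2},\qquad \cL_t=\frac{\kappa+o(1)}{a_t}.
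\]
The $o(1)$ terms are uniform in $t$, since $a_t\ge a_3\to\infty$. The increment is positive, so by induction $a_t\ge a_3>0$ for all $3\le t\le T$. Together with Lemma~\ref{lem:sym}, this proves conclusion~2.

The increment is also $O(D^{-4})\,a_t$, so $a_{t+1}^3-a_t^3=(3\kappa+o(1))\gamma$. Summing, and using $\gamma=o(\gamma^3)$, we obtain
\[
a_t^3=a_3^3+(3\kappa+o(1))\gamma(t-3)=(1+o(1))\Big(\frac\pi2\Big)^{3/2}\Big((2\gamma/\pi)^3+\gamma t\Big).
\]
Conclusion~3 follows because $\kappa\sqrt{2/\pi}=\pi/6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
We have $\log T^*=o(\sqrt D)$, so Theorem~\ref{thm:main} applies to all $3\le t\le T^*$. This range contains $T_0=\Theta(T^*/D)$. In this range $\gamma t\le2\beps^{\,-3}$, and $\gamma\le\eta\sigma^2/\beps$ by the definition of $\beps$. As $\pi/6>1/2$, part (a) follows. Part (b) follows from $\gamma T^*\ge\beps^{\,-3}$ and $\pi/6<1$.

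In part (c), $\gamma t=o(\beps^{\,-3})$. If $\epsilon=\Omega(D^{-2})$, this means $\gamma t=o(\gamma^3)$. If $\epsilon=o(D^{-2})$, then also $\gamma^3=o(\beps^{\,-3})$. Conclusion~3 gives the claim in both cases.
\end{proof}

\section{Conclusions and limitations}

Variable selection in this model follows from a reflection symmetry, two gradient steps computed at uniform attention, and the saturation of the softmax. These facts also determine the loss asymptotically, and with it the correct iteration count. The exact symmetry relies on the population loss and on the symmetric initialization, so finite samples or random initialization would need a further stability argument. Like the original analysis, ours uses a constant learning rate and large $D$, and it does not describe iterations beyond $e^{c\sqrt D}$.

\appendix

\section{Detailed comparison with \texorpdfstring{\citet{zmc}}{Zhang et al. (2025)}}\label{app:compare}

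\textbf{What is inherited.} The stages of training are due to \citet{zmc}. They found the form of $\Wb^{(2)}$, the signs and sizes of $\alpha_2$ and $\alpha_3$, the truncation level $D^{1/4}$, the near constancy of $\Wb^{(t)}$, and the inverse-square increments of $\alpha_t$.

\noindent\textbf{What is simplified.} Four parts of their argument are removed or replaced.
\begin{enumerate}[leftmargin=*]
\item They allow the value vector a component orthogonal to $\vb^*$. This component enters the later estimates, and controlling it is the reason for assuming $\sigma\le1/3$. By Lemma~\ref{lem:sym} it is zero.
\item They find the feature block of $\Wb^{(2)}$ through eighteen entrywise cases and integrals in up to five Gaussian variables. With the gradient in the centered form~\eqref{eq:m}, the identity $\sum_i(u_i-\bar u)=0$ for the mean $\bar u$ and Cauchy--Schwarz suffice.
\item They estimate the value gradient, two blocks of the attention gradient, and the loss separately, and they couple the parameter bounds in one induction. Here all four estimates come from the pointwise bound~\eqref{eq:point} below. Keeping $\Wb^{(t)}$ in $\cB$ needs only the trivial bound $|\alpha_t|\le\eta\sigma D^2t$, so it is settled before $\alpha_t$ is analyzed.
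\item Their Mills-ratio estimates and comparison with an integral equation become the limits~\eqref{eq:limits} and a telescoping sum.
\end{enumerate}

\noindent\textbf{The iteration count.} Appendix~B.1 of their paper states $\alpha_t=\Theta((t/D)^{1/3}+D)$, in agreement with Step~3 above. Their Section~5 restates this as $\Theta(t^{1/3}+D)$ and derives $T_0$ from the restatement. Since the loss is $\Theta(1/(D\alpha_t))$, the estimate in their appendix leads to the same order for $T^*$ as Corollary~\ref{cor:eps}.

\section{Proofs for Section~\ref{sec:proof}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sym}}

Let $\Qb=\Ib-2\bv\bv^\top$. Multiplying $\Zb$ by $\Qb$ negates each $\la\vb^*,\xb_j\ra$ and fixes the orthogonal components, so $(\Qb\Zb,-y)$ has the same law as $(\Zb,y)$. Also $f(\Qb\Zb,\Wb,\vb)=f(\Zb,\Qb\Wb\Qb,\Qb\vb)$, and $f$ is linear in $\vb$. Thus $\cL$ is invariant under
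\[
(\vb,\Wb)\longmapsto(-\Qb\vb,\Qb\Wb\Qb).
\]
This linear map preserves the Euclidean inner product on the parameters, so it commutes with a gradient step. It fixes the initial point and hence every iterate. Therefore $\vb^{(t)}=-\Qb\vb^{(t)}$, that is, $\vb^{(t)}=\la\bv,\vb^{(t)}\ra\bv$.\qed

\subsection{Proof of Lemma~\ref{lem:two}}

We use the two elementary facts in Appendix~\ref{app:tech}. Put $U=\sum_iu_i$ and $\bar u=U/D$. By Lemma~\ref{lem:indep}, $U-u_*\sim N(0,\sigma^2(D-1))$ is independent of $u_*$, and $\EE U^2=\sigma^2D$. At $\Wb=\mathbf 0$ we have $\Sbb_{i,j}=1/D$, $\mu_j=\bar u$ and $m=U$. So \eqref{eq:gd} gives
\[
\Wb^{(1)}=\mathbf 0,\qquad \alpha_1=\frac\eta2\,\EE U=\frac{\eta\sigma}{\sqrt{2\pi}}=\Theta(1).
\]
With $H=h(\alpha_1U)$, the second step is
\[
\alpha_2=\alpha_1+\eta\,\EE[HU],\qquad
\Wb^{(2)}=\EE\sum_{i,j}w_i\zb_i\zb_j^\top,\qquad\text{where } w_i=\frac{\eta\alpha_1}{D}H(u_i-\bar u).
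\]

\noindent\textbf{The coefficient $\alpha_2$.} For real $s$ we have $s\,h(\alpha_1s)-(s\wedge0)=|s|\,h(\alpha_1|s|)\in[0,1/\alpha_1]$. Since also $\EE u_*=O(1)$,
\[
\EE[HU]=\EE[(U-u_*)\wedge0]+O(1)=-\sigma\sqrt{\frac{D-1}{2\pi}}+O(1).
\]
Hence $\alpha_2=-\Theta(\sqrt D)$.

\noindent\textbf{The logits.} Let $\bp_i=[\mathbf 0_d^\top,\pb_i^\top]^\top$. By Lemma~\ref{lem:indep},
\[
\EE[\zb_i\zb_j^\top\mid u_1,\dots,u_D]=u_iu_j\,\bv\bv^\top+\bp_i\bp_j^\top+\mathbf 1_{\{i=j\}}\EE[\bxi_1\bxi_1^\top].
\]
The $w_i$ are functions of $u_1,\dots,u_D$ and sum to zero, so the last term contributes nothing to $\Wb^{(2)}$. Thus
\[
\Wb^{(2)}=\beta\,\bv\bv^\top+\sum_{i,j}\EE[w_i]\,\bp_i\bp_j^\top,\qquad
\beta=\frac{\eta\alpha_1}{D}\,\EE\Big[HU\sum_i(u_i-\bar u)u_i\Big].
\]
By Lemma~\ref{lem:sine}, the logits have the stated form, with $b_i=\frac{(D+1)^2}{4}\EE w_i$. Since $0\le\sum_i(u_i-\bar u)u_i\le\sum_iu_i^2$, Cauchy--Schwarz gives
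\[
|\beta|\le\frac{\eta\alpha_1}{D}\sum_i\big(\EE U^2\,\EE u_i^4\big)^{1/2}=\eta\alpha_1\sigma^3\sqrt{3D}.
\]

\noindent\textbf{The gap.} Let $i\ne j^*$. As $h$ is decreasing, $Hu_i\le h(\alpha_1(U-u_i))u_i$. The right side has mean zero by independence, so $\EE[Hu_i]\le0$. The event $\{U-u_*\le0\}$ has probability $1/2$ and is independent of $u_*$, and on it $H\ge h(\alpha_1u_*)$. As $Hu_*\ge0$ everywhere,
\[
b_{j^*}-b_i=\frac{\eta\alpha_1(D+1)^2}{4D}\,\EE[H(u_*-u_i)]\ge\frac{\eta\alpha_1D}{8}\,\EE[u_*h(\alpha_1u_*)].
\]
The last expectation is a positive continuous function of $(\eta,\sigma)$ alone, so the gap is at least $c_2D$.\qed

\subsection{Proof of Lemma~\ref{lem:sat}}

Fix $\Wb\in\cB$ and put $\lambda=\max_j(1-\Sbb_{j^*,j})$ and $\tau=1\wedge\sqrt{c_2/(4c_1)}$. Choose an orthonormal basis of $\RR^d$ containing $\vb^*$. Let $G$ be the event that all $dD$ coordinates of $\xb_1,\dots,\xb_D$ in this basis are at most $\tau D^{1/4}$ in absolute value. The Gaussian tail bound gives
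\[
\PP(G^c)\le2dD\exp\big(-\tau^2\sqrt D/(2\sigma^2)\big).
\]
On $G$ we have $|\beta u_iu_j|\le c_2D/4$ and $\|\zb_j\|^2\le2dD$. The latter implies $|\zb_i^\top(\Wb-\Wb^{(2)})\zb_j|\le2$. By Lemma~\ref{lem:two}, in each column the logit of $j^*$ then exceeds every other logit by at least $c_2D/2-4$. Hence
\begin{equation}\label{eq:leak}
\lambda\le De^{4-c_2D/2}\le e^{-c_2D/4}\qquad\text{on }G.
\end{equation}

Next let $M=\max_j\|\zb_j\|$, so that $M\ge1$ and $|u_i|\le M$. For every sample and every $j$,
\[
|\mu_j-u_*|\le\sum_i\Sbb_{i,j}|u_i-u_*|\le2M\lambda,
\qquad\text{and so}\qquad
\sum_i\Sbb_{i,j}|u_i-\mu_j|\le4M\lambda.
\]
Inserting these bounds in \eqref{eq:m} gives
\begin{equation}\label{eq:point}
|m(\Wb)-Du_*|\vee\|\nabla m(\Wb)\|\le4DM^3\lambda.
\end{equation}
We have $\EE M^6\le\sum_j\EE\|\zb_j\|^6=O(D(d+D)^3)$, and $\EE\lambda^2\le e^{-c_2D/2}+\PP(G^c)$ by \eqref{eq:leak}. By Cauchy--Schwarz, the right side of \eqref{eq:point} has expectation at most $\poly(D)\exp(-\tau^2\sqrt D/(4\sigma^2))$. All the claims now hold for any positive constant $c\le\frac{c_2}{4}\wedge\frac{\tau^2}{16\sigma^2}$.\qed

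\section{Technical lemmas}\label{app:tech}

The following two facts are standard, and versions of both appear in \citet{zmc}.

\begin{lemma}\label{lem:indep}
Write $\zb_i=yu_i\bv+\bp_i+\bxi_i$, where $\bp_i=[\mathbf 0_d^\top,\pb_i^\top]^\top$. Then $y,u_1,\dots,u_D,\bxi_1,\dots,\bxi_D$ are mutually independent. The sign $y$ is uniform, the $\bxi_i$ are centered and identically distributed, and $u_i\sim N(0,\sigma^2)$ for $i\ne j^*$.
\end{lemma}

\begin{proof}
The vector $\bxi_i$ is the component of $\xb_i$ orthogonal to $\vb^*$, padded with zeros. These components are i.i.d.\ centered Gaussians, independent of all the $\la\vb^*,\xb_j\ra$. The sign $y$ of $\la\vb^*,\xb_{j^*}\ra$ is uniform and independent of its absolute value $u_*$. Given both, the variables $y\la\vb^*,\xb_i\ra$ for $i\ne j^*$ are i.i.d.\ $N(0,\sigma^2)$ by symmetry.
\end{proof}

\begin{lemma}\label{lem:sine}
For $i,j\in[D]$, we have $\la\pb_i,\pb_j\ra=\frac{D+1}{2}\mathbf 1_{\{i=j\}}$.
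\end{lemma}

\begin{proof}
Let $\theta=\pi/(D+1)$. Extending the sum to a full period gives
\[
4\la\pb_i,\pb_j\ra=\sum_{k=0}^{2D+1}2\sin(ki\theta)\sin(kj\theta)=\sum_{k=0}^{2D+1}\big(\cos(k(i-j)\theta)-\cos(k(i+j)\theta)\big).
\]
The sum of $\cos(kn\theta)$ over this range is $2D+2$ if $2D+2$ divides $n$, and zero otherwise.
\end{proof}

\end{document}
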